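# How much of the best equilibrium can a pre-commitment guarantee in General Lotto games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players of a General Lotto game value the battlefields differently, its equilibria can have very different payoffs. Paarporn, Chandan, Kovenock, Alizadeh and Marden found that, in a two-battlefield game, a public pre-commitment of resources can protect a player from the bad equilibria. We study this protection for any number of battlefields and any positive valuations, judging a pre-commitment by the payoff it guarantees whichever equilibrium is played afterwards. Our three guarantees hold up to the value of one battlefield. First, a player can always guarantee half of its best equilibrium payoff. The factor one half is optimal at every budget ratio at which the player is not the stronger one, even with arbitrarily small battlefields. Second, a player with at least twice the opponent's budget can limit its loss to twice its loss in its best equilibrium. This threshold is sharp: below it, no constant multiple of that loss can be guaranteed in all games. Third, with at least sixteen times the opponent's budget, it can guarantee the best equilibrium payoff itself.

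## I. Introduction

A planner who allocates resources against an adversary wants to know what performance it can count on. In a zero-sum contest, the value of the game answers this question. If the two sides have different priorities, equilibrium analysis may say very little. One equilibrium of a General Lotto game can give a player almost everything it cares about, while another gives it barely more than its security value.

Paarporn et al. [1] proposed a remedy: one player publicly stations resources on some battlefields before play begins. They analyzed two battlefields with mirrored valuations. When that game has three equilibria, they showed that a stronger player, and sometimes a weaker one, can ensure more than its second-highest equilibrium payoff. They suggested that pre-commitment is a way to guarantee nearly the highest one.

With two battlefields, a pre-commitment leaves at most one in play, so the remaining payoffs are unique. With more, the game that follows can have bad equilibria of its own. This paper shows how much of the suggestion survives.

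### A. Background on General Lotto games

Players $A$ and $B$ contest the battlefields $N=\{1,\dots,n\}$. Their budgets are $1$ and $\gamma>0$, respectively. Each chooses a random nonnegative allocation whose expected total is within its budget, and the larger allocation wins each battlefield.

Battlefield $j$ is worth $a_j>0$ to $A$ and $b_j>0$ to $B$. We write $a(U)=\sum_{j\in U}a_j$, and similarly for other vectors. We normalize $b(N)=1$ and set $\bar b=\max_j b_j$. A player's *payoff* is the expected value of the battlefields it wins, and its *loss* is the expected value of the others. We call this the *nominal game*, and write $\pi^*$ for $B$'s highest equilibrium payoff in it.

### B. Pre-commitments and their guarantees

We use the three-stage model of [1].

1. Player $B$ announces a set $P\subseteq N$ and binding amounts $p_j\ge0$ for $j\in P$, with $p(P)\le\gamma$.
2. Player $A$ publicly *matches* a set $M\subseteq P$ with $p(M)\le1$. It wins $M$, and $B$ wins $P\setminus M$.
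3. A General Lotto game is played on $R=N\setminus P$, with budget $X=1-p(M)$ for $A$ and $Y=\gamma-p(P)$ for $B$.

If $Y=0$, then $A$ wins $R$. If $X=0<Y$, then $B$ wins $R$. A *selection rule* specifies an equilibrium of stage 3 after each response $M$. Given the rule, $A$ chooses a response that maximizes its total payoff.

**Definition 1.** A pre-commitment *guarantees* $u$ if $B$ receives at least $u$ under every selection rule and every optimal response. Let $G$ be the supremum of the payoffs that $B$ can guarantee. The choice $P=\varnothing$ is allowed.

Our upper bounds on $G$ hold under one natural rule, which always selects the equilibrium that $A$ prefers. Under that rule they hold for every optimal response.

### C. Overview of contributions

**Scenario 1: a weaker player.** For $\gamma\le1$, the equilibrium payoffs of a single game can range from about $\gamma/2$ to about $1$. Without pre-commitment, therefore, no constant fraction of $\pi^*$ is assured.

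**Result 1.** *Every game satisfies $G\ge\pi^*/2-\bar b$. For every $\gamma\le1$ the factor $1/2$ is optimal, even as $\bar b\to0$.*

The precise statements are Theorems 2.1 and 2.2. The term $\bar b$ cannot be dropped.

**Scenario 2: a stronger player.** A stronger player can also make pre-commitments that are meant to be matched, in order to use up the opponent's budget.

**Result 2.** *If $\gamma\ge2$, then $1-G\le2(1-\pi^*)+\bar b$. For each $\gamma<2$, there are games with $\pi^*\to1$ and $\bar b\to0$ in which $G$ stays bounded away from $1$. If $\gamma\ge16$, then $G\ge\pi^*-\bar b$.*

See Theorems 3.1–3.3 and, for $\gamma\le1$, Theorem 2.2. The suggestion of [1] thus holds in every game, up to one battlefield, for a sufficiently strong player. In our examples for $\gamma<2$, at least two equilibria pay almost $1$. Hence the guarantee in [1] that any stronger player can beat its second-highest equilibrium does not extend to general games.

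### D. Related literature

Hart [2] gives the solution of the constant-sum General Lotto game. Kovenock and Roberson [3] characterized the equilibria for asymmetric valuations and showed that their payoffs can differ. We use that characterization throughout. The match-or-withdraw model originates in [4], and [1] is the closest earlier work. Pre-allocations that can later be reinforced are studied in [5]. A recent survey is [6].

A leader who can commit to a complete mixed strategy in a generic bimatrix game does at least as well as in any Nash equilibrium [7]. Here only deterministic amounts can be announced, and the opponent wins a battlefield by matching them. Liu et al. [8] study commitment to a full allocation in Blotto games with a proportional winning rule. Their leader deters the follower on the battlefields with the highest valuation ratios, using amounts proportional to the follower's valuations. Our constructions share both features, but must also control the equilibria of a subsequent simultaneous game. The rounding that costs one battlefield is Dantzig's greedy knapsack argument [9].

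## II. Pre-commitments by a weaker player

We first recall the equilibria of General Lotto games. We then prove the guarantee of one half and show that it is tight.

### A. Primer on equilibria

For $s,\rho>0$, let $w(s)=\min\{s,1/s\}$ and
$$
L(s)=\begin{cases}s/2,&s\le1,\\ 1-\frac1{2s},&s\ge1,\end{cases}
\qquad
K_\rho(s)=(s-\rho)w(s)=\begin{cases}s^2-\rho s,&s\le1,\\ 1-\rho/s,&s\ge1.\end{cases}
$$
We abbreviate $K=K_\gamma$ and $x_+=\max\{x,0\}$. The function $L$ is increasing and $\frac12$-Lipschitz, and $L(s)\le s/2$.

**Fact 2.1** ([3]). *Consider the General Lotto game on $R\ne\varnothing$ with positive budgets and budget ratio $\rho=Y/X$. Every equilibrium corresponds to a root $t>0$ of*
$$
\sum_{j\in R}a_jK_\rho(t\,b_j/a_j)=0, \tag{1}
$$
*and every root gives an equilibrium. In it, $B$ wins battlefield $j$ with probability $L(t\,b_j/a_j)$, and $A$ wins it otherwise.*

The left side of (1) is continuous, negative for small $t$, and positive for large $t$. Thus $A$ prefers the smallest root and $B$ the largest. If $b_j/a_j$ is constant on $R$, the root is unique and $B$ wins each battlefield with probability $L(\rho)$.

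**Fact 2.2** ([2], [3]). *In the nominal game, $B$ has a strategy that earns at least $L(\gamma)$ against every strategy of $A$. Hence $G\ge L(\gamma)$.*

Multiplying all $a_j$ by a positive constant does not change $A$'s preferences. In all proofs of lower bounds on $G$, we use this to make the largest root of the nominal game equal to $1$, and we write $s_j=b_j/a_j$. Then
$$
\pi^*=\sum_ja_js_jL(s_j),\qquad \sum_ja_jK(s_j)=0,\qquad \sum_ja_jK(\tau s_j)>0\quad(\tau>1). \tag{2}
$$
In particular, the right derivative of $\tau^{-1}\sum_ja_jK(\tau s_j)$ at $\tau=1$ is nonnegative:
$$
\sum_{s_j<1}a_js_j^2\ \ge\ \sum_{s_j\ge1}a_j(1-2\gamma/s_j). \tag{3}
$$

### B. Guaranteeing half of the best equilibrium payoff

A weaker player can deter $A$ only by making $A$'s resources valuable elsewhere. The following lemma gives a setting in which each unit spent on matching has a known minimum cost.

**Lemma 2.1.** *Let $R\neq\varnothing$ and $t>0$ satisfy $\sigma_j:=ts_j\le1$ for all $j\in R$. Put*
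$$
x=\sum_Ra_j\sigma_j,\qquad Y=\frac1x\sum_Ra_j\sigma_j^2 .
$$
*At budget ratio $Y$, the number $t$ is a root on $R$, and $A$'s loss at that root is $x/2$. At ratio $Y/X$ with $0<X\le1$, every root is at least $t/X$, and $A$'s loss is at least $x/2+(1-X)x/2$.*

*Proof.* The first claim follows by substitution. Let $\theta t$ be a root at ratio $Y/X$. By (1), $Y/X$ is $\theta$ times the mean of the $\sigma_j$ under the weights $a_j\sigma_j\min\{1,(\theta\sigma_j)^{-2}\}$. The last factor is nonincreasing in $\sigma_j$. By Chebyshev's sum inequality, this mean is at most the mean $Y$ under the weights $a_j\sigma_j$. Hence $\theta\ge1/X$.

For $0<\sigma\le1$ and $s>0$, we have $2L(s)\ge2\sigma-\sigma^2/s$. Indeed, the difference is $(s-\sigma)^2/s$ for $s\le1$, and $(1-\sigma)(2-(1+\sigma)/s)$ for $s\ge1$. So $A$'s loss is
$$
\sum_Ra_jL(\theta\sigma_j)\ge x-\frac{x}{2\theta}\ge x-\frac{xX}2. \qquad\blacksquare
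$$

**Theorem 2.1.** *In every game, $G\ge\pi^*/2-\bar b$.*

The factor has a simple origin. On a battlefield where $B$ is the equilibrium favorite, its allocation is uniform on an interval starting at zero. Deterring $A$ takes the top of that interval, which is twice the mean. Player $B$ therefore secures about half of these battlefields and gives up the rest.

*Proof.* For $\gamma\ge1$, Fact 2.2 gives $G\ge1/2$. Assume $\gamma<1$ and put $\delta=1-\gamma$.

*Step 1: choosing the battlefields left in play.* Let $c_j=K(\max\{s_j,1\})\in[\delta,1)$. For $\tau\ge1$, define
$$
H(\tau)=\sum_{\tau s_j<1}a_jK(\tau s_j)+\sum_{\tau s_j\ge1}a_jc_j .
$$
This function is continuous, vanishes at $1$ by (2), and is positive for large $\tau$. Let $t$ be its largest zero. Set $R=\{j:ts_j<1\}$ and $P=N\setminus R$. Since $H(t)=0$, the set $R$ is nonempty. With $x,Y$ as in Lemma 2.1,
$$
W:=\sum_Pa_jc_j=-\sum_Ra_jK(ts_j)=(\gamma-Y)x .
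$$
If $P=\varnothing$, then $Y=\gamma$ and $t\ge1$ is the smallest root of the nominal game, so $G\ge\pi^*$. Assume from now on that $P\ne\varnothing$. Then $W>0$ and $Y<\gamma$.

We claim that $t$ is the only root on $R$ at ratio $Y$. Lemma 2.1 excludes smaller ones. Let $y(\tau)=\sum_Ra_j\min\{\tau s_j,1\}^2$, which is nondecreasing. At a root $\tau>t$ we would have $\sum_Ra_jw(\tau s_j)=y(\tau)/Y$, and therefore
$$
\sum_Ra_jK(\tau s_j)=(1-\gamma/Y)\,y(\tau)\le(1-\gamma/Y)\,y(t)=-W .
$$
If $j\in R$ and $\tau s_j\ge1$, then $c_j=K(1)\le K(\tau s_j)$. Hence $H(\tau)\le-W+W=0$. This is impossible, because $H>0$ beyond $t$.

*Step 2: the pre-commitment.* List $P$ in nonincreasing order of $s_j$. Let $S$ be the longest initial segment with $a(S)<W/2$. Since $W<a(P)$, there is a next battlefield $i$. Put $z=s_i$. Player $B$ pre-commits zero on $P\setminus S$, and
$$
p_j=(\gamma-Y)a_j/a(S)>2a_j/x\qquad(j\in S).
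$$

Suppose $S\ne\varnothing$, so that $B$ retains the budget $Y$. If a response $M$ meets $S$, compare it with $M\setminus S$, which leads to the unique root $t$. Switching forfeits $a(M\cap S)$. By Lemma 2.1, it saves at least $xp(M)/2>a(M\cap S)$ on $R$. Thus every optimal response avoids $S$.

If $S=\varnothing$, the stage-3 ratio is $\gamma>Y$, and Lemma 2.1 shows that every root is at least $t$. In both cases, since $t\ge1$,
$$
G\ge b(S)+\sum_Ra_js_j^2/2 .
$$
By the choice of $S$,
$$
b(S)+\bar b\ \ge\sum_{S\cup\{i\}}a_j(s_j-z)+z\,a(S\cup\{i\})\ \ge\ \sum_Pa_j\big[(s_j-z)_++zc_j/2\big].
$$
Let $\Delta=2(G+\bar b)-\pi^*$. The last two displays and (2) give $\Delta\ge\sum_ja_jf(s_j)$, where
$$
f(s)=\begin{cases}\min\{s^2,\delta z\}-s^2/2,&s<1,\\ |s-z|-\gamma z/s+1/2,&s\ge1.\end{cases}
$$
It remains to show that $\Delta\ge0$.

*Step 3: the case $\delta z\ge1$.* Here $f(s)=s^2/2$ for $s<1$. By (3),
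$$
\Delta\ge\sum_{s_j\ge1}a_j\varphi(s_j),\qquad \varphi(s)=|s-z|+1-\gamma(z+1)/s .
$$
The function $\varphi$ is concave on $[1,z]$ and increasing beyond $z$. Both $\varphi(1)=\delta z-\gamma$ and $\varphi(z)=(\delta z-\gamma)/z$ are positive. Hence $\Delta\ge0$.

*Step 4: the case $\delta z<1$.* Now we also use $G\ge\gamma/2$. By (2) and $b(N)=1$, this gives $\Delta\ge\sum_ja_jf_0(s_j)$, where
$$
f_0(s)=\gamma s-sL(s)+K(s)=\begin{cases}s^2/2,&s<1,\\ 3/2-\delta s-\gamma/s,&s\ge1.\end{cases}
$$
Thus $(1+\delta)\Delta\ge\sum_ja_j\psi(s_j)$ for $\psi=f_0+\delta f$. For $s<1$ we have $\psi(s)\ge\gamma s^2/2$. For $s\ge1$,
$$
\psi(s)=\delta|s-z|-\delta s-\frac{\gamma(1+\delta z)}s+\frac{3+\delta}2 .
$$
This expression is concave up to $z$ and increasing beyond $z$. So it suffices to check $s=1$ and, when $z>1$, also $s=z$. Using $|1-z|\ge z-1$, we get $\psi(1)\ge\delta^2z+\gamma/2>0$. For $1<z<1/\delta$, convexity gives $\delta z+\gamma/z\le1+\gamma\delta$. Since $\gamma\delta\le1/4$,
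$$
\psi(z)=\frac{3+\delta}2-\gamma\delta-\Big(\delta z+\frac\gamma z\Big)\ge\frac{1+\delta}2-2\gamma\delta>0. \qquad\blacksquare
$$

### C. The factor one half is optimal

Both of our impossibility results use the following *prize games*. Player $A$ values every battlefield at $1$. Player $B$'s valuations are proportional to weights. There are $n_0$ *fillers* of small weight $\eta$. There are also $C$ classes of *prizes*, each with $m$ battlefields, whose weights are $1,\Lambda,\dots,\Lambda^{C-1}$ for some $\Lambda>1$. Let $k=Cm/n_0$ be the number of prizes per filler. Note that $\bar b\le1/m$.

**Lemma 2.2.** *Prize games have the following properties.*

*(i) Let $k<\min\{\gamma^2/4,1\}$. As $\eta\to0$ with the other parameters fixed, the nominal game has two equilibria whose payoffs to $B$ are distinct and tend to $1$.*

*(ii) Consider a game on $R$ with budget ratio in $(0,\bar\rho]$, and let $\bar s>\bar\rho$. Suppose the weights are at least $\omega$ on $U\subseteq R$ and at most $\theta\omega$ on $R\setminus U$, where $|U|K_{\bar\rho}(\bar s)>n\bar\rho\bar s\theta$. Then, at the smallest root, $B$ wins a battlefield of weight $\omega'$ with probability at most $L(\bar s\omega'/\omega)$.*

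*Proof.* (i) Let $\sigma$ be the value of $tb_j$ on a filler. For fixed $\sigma$, the left side of (1) tends to $n_0(K(\sigma)+k)$. This limit is positive at $k/\gamma$, negative at $\min\{\gamma/2,1\}$, and positive at $\gamma$. So for small $\eta$ there are two roots with $\sigma>k/\gamma$. At both, $B$ wins every prize with probability at least $L(k/(\gamma\eta))\to1$.

(ii) Choose $t$ so that weight $\omega$ corresponds to $tb_j=\bar s$. Each term of (1) in $U$ is then at least $K_{\bar\rho}(\bar s)$, and each other term is at least $-\bar\rho\bar s\theta$. The sum is positive, so the smallest root lies below $t$. $\blacksquare$

With one class of prizes, the lemma shows that for every $\gamma$ the equilibrium payoffs of a single game can approach both ends of $[L(\gamma),1]$.

**Theorem 2.2.** *For every $\gamma\in(0,1]$ and $\varepsilon>0$, there is a game with $\bar b\le\varepsilon$ in which two payoff-distinct equilibria give $B$ at least $1-\varepsilon$, but $G\le1/2+\varepsilon$.*

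*Proof.* Take $C=1$ and a rational $k<\gamma^2/4$ with $\gamma^2/(8k)\le1/2+\varepsilon/3$. Choose $m\ge3/\varepsilon$ so that $n_0=m/k$ is an integer. Finally take $\eta$ sufficiently small in terms of these parameters. Then the fillers together are worth at most $\varepsilon/3$ to $B$, and Lemma 2.2(i) supplies the two equilibria.

Always select the smallest root. Fix a pre-commitment and an optimal response $M$. Since $\gamma\le1$, player $A$ can afford to match all of $P$. If $R=\varnothing$ or $Y=0$, doing so wins everything, so $B$ gets nothing. Assume otherwise. After any response,
$$
Y+p(P\setminus M)=\gamma-p(M)\le\gamma X. \tag{4}
$$

*Suppose $R$ contains a prize.* If $A$ matches all of $P$, the stage-3 ratio is at most $\gamma$. Apply Lemma 2.2(ii) with $\bar\rho=\gamma$, $\bar s=\gamma+\varepsilon$, $\omega=1$, $\theta=\eta$, and $U$ the prizes in $R$. Player $A$'s loss is at most
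$$
(m+n_0\eta)(\gamma+\varepsilon)/2\le m(\gamma/2+2\varepsilon/3).
$$
An optimal response loses no more, so this bounds the expected number of prizes that $B$ wins. Hence $B$ receives at most $\gamma/2+\varepsilon$.

*Suppose $R$ contains only fillers.* Let $i$ be the number of unmatched prizes. If $i\ge1$, let the cheapest of them cost $qX$, and put $\rho=Y/X$. By (4), $\rho+iq\le\gamma$. Matching that prize would gain $1$ and raise the stage-3 ratio to $\rho/(1-q)\le1$. Optimality of $M$ therefore requires
$$
1\le\frac{n_0\rho q}{2(1-q)}\le\frac{n_0\gamma^2}{8i(1-q)}. \tag{5}
$$
Since $iq\le1$, we obtain $i\le1+n_0\gamma^2/8$, which also holds for $i=0$. So $B$ receives at most
$$
\frac1m+\frac{\gamma^2}{8k}+\frac\varepsilon3\le\frac12+\varepsilon. \qquad\blacksquare
$$

The same argument shows that Theorem 2.1 needs an additive term. Take $\gamma\le1/4$, a single prize, and $4/\gamma^2<n_0<6/\gamma^2$. Then (5) cannot hold with $i=1$, because $q\le1/4$. As $\eta\to0$, we get $G\to\gamma/2$ and $\pi^*\to1$. A related failure of deterrence on one large battlefield appears in [1].

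## III. Pre-commitments by a stronger player

In the lower bounds of this section, the battlefields are numbered so that $s_1\le\dots\le s_n$. We write $T_h=\{1,\dots,h\}$, with $T_0=\varnothing$. Player $B$'s loss in its best equilibrium is
$$
1-\pi^*=\sum_ja_j\ell(s_j),\qquad \ell(s)=s(1-L(s))=\begin{cases}s-s^2/2,&s\le1,\\1/2,&s\ge1.\end{cases} \tag{6}
$$

### A. A sharp threshold at twice the opponent's budget

A stronger player can eliminate stage 3 by revealing its whole allocation.

**Lemma 3.1.** *Let $\gamma>1$, and let $h$ be the largest index with $a(T_h)\le a(N)/\gamma$. Then $1-G\le b(T_h)+\bar b$.*

*Proof.* Put $T=T_{h+1}$. Pre-commit $a_j/a(T)$ on each $j\in T$, and $(1+\varepsilon)a_j/a(T)$ on every other battlefield. This is affordable for small $\varepsilon>0$, since $a(N)/a(T)<\gamma$. Every response satisfies
$$
a(M\cap T)+(1+\varepsilon)a(M\setminus T)\le a(T).
$$
Thus $M=T$ is the unique optimal response, and $B$ loses $b(T)\le b(T_h)+\bar b$. $\blacksquare$

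**Theorem 3.1.** *If $\gamma\ge2$, then $1-G\le2(1-\pi^*)+\bar b$.*

*Proof.* With $h$ as in Lemma 3.1 and $z=s_{h+1}$,
$$
b(T_h)=z\,a(T_h)-\sum_ja_j(z-s_j)_+\le\sum_ja_j\big[z/\gamma-(z-s_j)_+\big].
$$
By (2) and (6), it suffices to show that for all $s>0$,
$$
z/\gamma-(z-s)_+\le2\ell(s)+(z/\gamma)K(s).
$$
For $s\ge1$, this reads $(z-s)/s\le(z-s)_+$, which is true. For $s<1$, it reads
$$
z\big[s+(1-s^2)/\gamma\big]-s(2-s)\le(z-s)_+ .
$$
The bracket is at most $1$ because $\gamma\ge2$, and $s(2-s)\ge s$. $\blacksquare$

In particular, if $\gamma\ge2$, battlefields are small, and some equilibrium gives $B$ almost everything, then $B$ can guarantee almost everything. This fails at every smaller budget ratio.

**Theorem 3.2.** *For every $\gamma\in(1,2)$ there is a constant $c>0$ with the following property. For every $\varepsilon>0$, there is a game with $\bar b\le\varepsilon$ in which two payoff-distinct equilibria give $B$ at least $1-\varepsilon$, but $G\le1-c$.*

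The proof is in the Appendix. It uses many classes of prizes with widely separated weights. If $B$ leaves prizes in play, the equilibrium that $A$ prefers has $B$ contest only a few of them seriously. If it leaves none, it cannot afford to deter $A$ from nearly all of them.

### B. Guaranteeing the best equilibrium payoff

With a larger budget advantage, the doubling of the loss can be avoided.

**Theorem 3.3.** *If $\gamma\ge16$, then $G\ge\pi^*-\bar b$.*

The proof, also in the Appendix, divides the battlefields into three groups according to $b_j/a_j$. The lowest group is priced so that $A$ matches, and the highest so that $A$ withdraws. The middle group stays in play. It is chosen so that stage 3 has unique equilibrium payoffs after every response, and these are linear in $A$'s remaining budget.

## IV. Conclusion

Public pre-commitment limits the damage from equilibrium multiplicity in General Lotto games with arbitrary positive valuations. Up to one battlefield, the worst-case fraction of its best equilibrium payoff that a weaker player can guarantee is exactly one half. A constant-factor bound on the loss becomes possible exactly at budget ratio $2$, and the full payoff can be guaranteed from ratio $16$ on.

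We have not determined the optimal fraction for $1<\gamma<16$. In particular, the constant $16$ is not claimed to be optimal, although by Theorem 3.2 it cannot be lowered below $2$. Our examples also use widely spread valuation ratios, and better guarantees may hold when that spread is bounded.

## Appendix

### Proof of Theorem 3.2

Let $\kappa=\max\{\gamma-1,\gamma^2/6\}$. Since $1<\gamma<2$, we have $\kappa<\gamma^2/4<1$. Fix a rational $k\in(\kappa,\gamma^2/4)$, and choose
$$
d=k-\kappa,\quad \zeta=d/16,\quad C=\lceil1/\zeta\rceil,\quad \bar\rho=2/\zeta,\quad \bar s=2\bar\rho,\quad \Lambda>2\bar\rho\bar s\,C(1+k)/k .
$$
These constants depend only on $\gamma$. They satisfy $K_{\bar\rho}(\bar s)=1/2$ and $\bar s/(2\Lambda)\le\zeta$.

Choose $m\ge1/\varepsilon$ so that $n_0=Cm/k$ is an integer greater than $32/d$. Then $n=(1+k)n_0$ and $m\le\zeta n_0$. Finally take $\eta<\min\{1/\Lambda,\,1/(2n\bar\rho\bar s)\}$ small enough for Lemma 2.2(i) to give the two equilibria.

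Always select the smallest root. We claim that, after any pre-commitment, every optimal response wins at least $dn_0/4$ prizes for $A$ in expectation. Each prize is worth at least $1/(2n_0\Lambda^{C-1})$ to $B$. The claim therefore proves the theorem with $c=d/(8\Lambda^{C-1})$.

*Case 1: $R$ contains a prize.* Consider the response that matches the $\lfloor(1-\zeta)|P|/\gamma\rfloor$ cheapest battlefields of $P$. It costs at most $1-\zeta$, so the stage-3 ratio is at most $\bar\rho$.

If $R$ contains at least $m$ prizes, form $U$ by collecting them class by class, from the highest weight down, until $|U|\ge m$. Let $\omega$ be the lowest weight collected, and let $\theta=1/\Lambda$. If $R$ contains fewer than $m$ prizes, let $U$ consist of all of them, with $\omega=1$ and $\theta=\eta$. In both cases, $|U|\le2m-1$ and $|U|/2>n\bar\rho\bar s\theta$.

By Lemma 2.2(ii), $A$ wins each battlefield of $R\setminus U$ with probability at least $1-\zeta$. This is also true when $Y=0$. Since $n/\gamma\ge(1+d/2)n_0$, the response earns at least
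$$
\frac{(1-\zeta)|P|}{\gamma}-1+(1-\zeta)|R\setminus U|\ \ge\ \frac{(1-\zeta)n}{\gamma}-2m\ \ge\ \Big(1+\frac d2-4\zeta\Big)n_0=\Big(1+\frac d4\Big)n_0 .
$$
An optimal response earns at least as much. There are only $n_0$ fillers, so the claim follows.

*Case 2: $R$ contains no prize.* Suppose an optimal response $M$ contains fewer than $dn_0/4$ prizes. Let $S$ be the set of unmatched prizes. Then
$$
|S|>(k-d/4)n_0,\qquad |M|+|R|<(1+d/4)n_0 .
$$
If $X>0$, put $\rho=Y/X$ and $g=(\gamma-\rho)_+$. If $X=0$, put $g=0$. Player $B$'s budget gives
$$
p(S)\le\gamma-p(M)-Y\le(\gamma-1)p(M)+gX .
$$
Modify $M$ by adding the $\lfloor|S|/8\rfloor$ cheapest members of $S$ and dropping the $\lceil(\gamma-1)|M|/8\rceil$ most expensive members of $M$. The cost rises by at most $gX/8$. Thus the new response is affordable, and leaves $A$ at least $(1-g/8)X$.

If $g=0$ or $Y=0$, player $A$ does no worse on $R$. Otherwise, $B$'s probability of winning each filler in $R$ rises by at most
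$$
L\Big(\frac{\rho}{1-g/8}\Big)-L(\rho)\le\frac{\rho g}{2(8-g)}\le\frac{\gamma^2}{48},
$$
where we used $\rho g\le\gamma^2/4$ and $g\le2$. So $A$ gains at least
$$
\frac{|S|-(\gamma-1)|M|-\gamma^2|R|/6}{8}-2\ \ge\ \frac{n_0}8\Big(k-\frac d4-\kappa\Big(1+\frac d4\Big)\Big)-2\ \ge\ \frac{dn_0}{16}-2>0 .
$$
This contradicts the optimality of $M$. $\blacksquare$

### Proof of Theorem 3.3

*Step 1: the battlefields to be matched.* For $0\le h<n$, let $Q_h=N\setminus T_h$. Let $\mu_h$ be the mean of $s_j$ over $Q_h$ under the weights $a_jw(s_j)$. By (2) and the ordering,
$$
\gamma=\mu_0\le\mu_1\le\dots\le\mu_{n-1}=s_n .
$$
Let $i$ be the least index with $s_{i+1}\ge4\mu_i/9$. For each $h\le i$, every $j\in T_h$ satisfies $s_j<4\mu_{j-1}/9\le4\mu_h/9$.

For $z\ge1$ and $0<s\le z$, we have
$$
sL(s)-\frac z\gamma K(s)\le\frac12+z-\frac z\gamma. \tag{7}
$$
Indeed, for $s\ge1$ the left side minus the right side is $(s-1)(1-z/s)\le0$. On $(0,1]$ the left side is increasing.

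Suppose $h\le i$ and $s_{h+1}\ge1$. Then $\mu_h=a(Q_h)/\sum_{Q_h}(a_j/s_j)$, so (2) gives
$$
\sum_{T_h}a_jK(s_j)=-a(Q_h)(1-\gamma/\mu_h).
$$
By (6) and (7), every $z\ge4\mu_h/9$ then satisfies
$$
\begin{aligned}
b(T_h)-(1-\pi^*)&=\sum_{T_h}a_js_jL(s_j)-\frac{a(Q_h)}2\\
&\le a(T_h)\Big(\frac12+z-\frac z\gamma\Big)-a(Q_h)\Big(\frac12+\frac z\gamma-\frac z{\mu_h}\Big).
\end{aligned} \tag{8}
$$

We claim that
$$
h\le i\ \text{ and }\ a(T_h)\le a(N)/\gamma\quad\Longrightarrow\quad b(T_h)\le1-\pi^*. \tag{9}
$$
The second hypothesis says that $a(T_h)\le a(Q_h)/(\gamma-1)$. If $s_{h+1}\ge1$, take $z=4\mu_h/9$ in (8). Its right side is then at most
$$
a(Q_h)\Big(\frac1{2(\gamma-1)}-\frac12+\frac49\Big)<0 .
$$
If $s_{h+1}<1$, use $\ell(s)\ge\min\{s,1\}/2$ to get
$$
b(T_h)-(1-\pi^*)=\sum_{T_h}\frac{a_js_j^2}2-\sum_{Q_h}a_j\ell(s_j)\le\frac{s_{h+1}}2\big(a(T_h)-a(Q_h)\big)\le0 .
$$
This proves (9).

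If $a(T_i)>a(N)/\gamma$, the index in Lemma 3.1 is less than $i$, and (9) finishes the proof. From now on, write $T=T_i$, $Q=Q_i$ and $\mu=\mu_i$, and assume $a(T)\le a(N)/\gamma$. On $Q$ we have $s_j\ge4\mu/9>1$. By (9), and by (8) with $z=\mu/2\ge\gamma/2$,
$$
b(T)+\Big(\frac{\mu\,a(Q)}{2\gamma}-\frac{\mu\,a(T)}2\Big)_+\le1-\pi^*. \tag{10}
$$

*Step 2: the battlefields to be secured.* For $U\subseteq Q$, define
$$
\alpha(U)=\frac{a(U)}{a(Q)},\qquad \xi(U)=\frac{\mu}{a(Q)}\sum_{U}\frac{a_j}{s_j}.
$$
Both are probability measures on $Q$, and $\xi(U)\le\frac94\alpha(U)$. Let $S$ be the longest final segment of $Q$, possibly empty, with $\xi(S)\le\alpha(S)^2/2$. Put $R=Q\setminus S$ and $\alpha_S=\alpha(S)$. Then
$$
1-\alpha_S^2/2\le\xi(R)\le\tfrac94(1-\alpha_S),
$$
which forces $\alpha_S<2/3$. The harmonic mean $\hat s=a(R)/\sum_R(a_j/s_j)$ satisfies
$$
\hat s=\frac{\mu(1-\alpha_S)}{\xi(R)}\le\frac{\mu}{1+\alpha_S}. \tag{11}
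$$

*Step 3: the game on $R$.* We show that, at any ratio $\rho\ge3$, every root $t$ satisfies $ts_j\ge1$ throughout $R$.

Suppose not. Then $v:=4t\mu/9<1$. Let $U=\{j\in R:ts_j\ge1\}$, which is a final segment of $R$. Put
$$
u=\frac{\alpha(U)}{1-\alpha_S}<1,\qquad y=\frac{\xi(U)}{1-\alpha_S}.
$$
Maximality of $S$ gives $2\xi(U)\ge(\alpha_S+\alpha(U))^2-\alpha_S^2$, and hence $y\ge u^2/2$. We also have $\xi(R)\ge1-\alpha_S$ and $\xi(R\setminus U)\le\frac94(1-\alpha_S)(1-u)$, so $y\ge(9u-5)/4$.

On $R\setminus U$ we have $v\le ts_j<1$, and therefore $K_3(ts_j)<-2v$. Since $K_\rho\le K_3$,
$$
0=\frac1{a(R)}\sum_Ra_jK_\rho(ts_j)<u-\Big[\frac{4y}{3v}+2v(1-u)\Big].
$$
If $u\le3/4$, the bracket is at least $2u^2/(3v)+v/2\ge2u/\sqrt3\ge u$. If $u\ge3/4$, it is at least $(3u-5/3)/v+2v(1-u)$. Because $3u-5/3\ge2(1-u)$, this expression is nonincreasing in $v\in(0,1]$, so it is at least $u+1/3$. Both cases give a contradiction.

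It follows from (1) that the root is unique and equals $\rho/\hat s$. Hence, if $Y\ge3$ and $0<X\le1$, then on $R$
$$
A\text{ earns }\ \frac{a(R)X}{2Y}\qquad\text{and}\qquad B\text{ loses }\ \frac{\hat s\,a(R)X}{2Y}. \tag{12}
$$
These formulas also hold at $X=0$.

*Step 4: the pre-commitment.* For small $\varepsilon>0$, let $q>0$ solve
$$
\min\{1,(1-\varepsilon)q\,a(T)\}+(1+\varepsilon)q\,a(S)+q\,a(R)/2=\gamma .
$$
Take $P=T\cup S$. Distribute the first term over $T$ and the second over $S$, each in proportion to the $a_j$. Since $\gamma\ge16$ and $\alpha_S<2/3$, for small $\varepsilon$ player $B$ retains
$$
Y=\frac{q\,a(R)}2\ge\frac{(\gamma-1)(1-\alpha_S)}{1+\alpha_S+2\varepsilon\alpha_S}>3 .
$$
By (12), a response $M$ gives $A$ the payoff
$$
a(M)+\frac{1-p(M)}q=\frac1q+\sum_{j\in M}\Big(a_j-\frac{p_j}q\Big).
$$
The summands are positive on $T$ and negative on $S$, and $T$ is affordable. So $M=T$ is the unique optimal response. Player $B$ then loses $b(T)+\hat sX/q$, where $X=1-p(T)$.

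If $X>0$, then $p(T)=(1-\varepsilon)q\,a(T)$, and the equation for $q$ gives
$$
\frac Xq=D+O(\varepsilon),\qquad D=\frac{(1+\alpha_S)\,a(Q)}{2\gamma}-\frac{\gamma-1}{\gamma}\,a(T).
$$
Thus $X/q\le D_++O(\varepsilon)$ whether or not $X>0$. Letting $\varepsilon\to0$ and using (11),
$$
1-G\le b(T)+\Big(\frac{\mu\,a(Q)}{2\gamma}-\frac{\gamma-1}{\gamma(1+\alpha_S)}\,\mu\,a(T)\Big)_+ .
$$
Finally, $\frac{\gamma-1}{\gamma(1+\alpha_S)}\ge\frac{15}{16}\cdot\frac35>\frac12$. By (10), $1-G\le1-\pi^*$. $\blacksquare$
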